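# Learning the Linear Quadratic Regulator from Nonlinear Observations with $d(d+1)/2$ Cost Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the LQR with Rich Observations (RichLQR), a $d$-dimensional linear system must be controlled from nonlinear observations, given a class $\mathcal F$ of candidate decoders. Mhammedi et al. (2020) assume Gaussian noise and a perfect decoder. They learn an $\varepsilon$-optimal policy for horizon $T$ from order $T^4\log|\mathcal F|/\varepsilon^6$ trajectories with observed costs, up to polynomial factors in the dimensions.

We give an oracle-efficient algorithm, NullID, that reduces this to order $T\log|\mathcal F|/\varepsilon$. To succeed with probability $9/10$, it reads only $d(d+1)/2$ cost values in total, and this number is exactly optimal. When the transition matrix is invertible, the noise may have any centered subexponential law, and a decoder with mean squared error $\eta^2$ may replace the perfect one at a price of $O(\eta^2)$. Conversely, with a singular transition matrix and non-Gaussian noise, $\widetilde\Omega(\log|\mathcal F|/\varepsilon)$ cost values can be necessary.

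## 1 Introduction

A controller that works from images has to learn which state an image shows and what that state costs. Images and control inputs are cheap to record. A cost is a function of the true state, so reading one may require the instruments that the camera was meant to replace. We determine how many cost values are needed in the basic model of control from rich observations. Everything else is learned from inputs and observations alone.

**The RichLQR setting.** The model is due to Mhammedi et al. (2020), cited below as [M]. Their analysis depends on closed forms for Gaussian conditional expectations. They ask whether Gaussian noise and perfect decodability can be relaxed, and whether the sample complexity can be improved. We address these three questions while using almost no cost feedback.

### 1.1 LQR with Rich Observations

The state $x_t\in\mathbb R^d$, input $u_t\in\mathbb R^{d_u}$ and observation $y_t$ obey
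$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t\sim q(\cdot\mid x_t).$$
A policy chooses $u_t$ from $y_0,\dots,y_t$ and has cost
$$J_T(\pi)=\mathbb E_\pi\Big[\frac1T\sum_{t=1}^T c_t\Big],\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t .$$
The learner knows $R$, but not $A,B,Q,q$ or the noise law. It runs trajectories with inputs of its choice. A *cost query* reveals one value $c_t$ of one trajectory.

The controller of [M] applies no feedback at time $0$. Accordingly, we fix $u_0=0$ whenever a policy is evaluated. Our benchmark $J_T^\star$ is the least cost of a causal policy that sees the true state. It is at most the cost of the infinite-horizon controller used as the benchmark in [M]. Write $\bar d=d+d_u$ and $D=d(d+1)/2$.

**Assumption 1 (Approximate decodability).** For some $\eta\in[0,\sqrt d]$, the finite class $\mathcal F$ contains an $f_\star$ with $\mathbb E_{y\sim q(\cdot\mid x)}\|f_\star(y)-x\|^2\le\eta^2$ for every $x$.

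The case $\eta=0$ is perfect decodability together with realizability. The learner need not know $\eta$. The remaining assumptions appear in Section 1.3. They require a stable, controllable system in one of two cases:

* **(G)** Gaussian noise, $\eta=0$, and the rank condition of [M].
* **(I)** Invertible $A$, with any centered subexponential noise and any $\eta$.

Case (G) contains every instance covered by the main theorem of [M]. Invertibility holds whenever the dynamics come from sampling a continuous-time linear system.

**Our algorithm: NullID.** Below, $C$ is a polynomial in the system bounds, and $O_\star$ hides such constants and logarithmic factors.

**Theorem 1.1 (Main theorem).** *Let Assumptions 1–4 hold, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1/10]$. With probability at least $1-\delta$, NullID returns a policy with*
$$J_T(\hat\pi)\le J_T^\star+\varepsilon+C\eta^2 .$$
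*It uses*
$$O_\star\Big(\frac{T\,\bar d^{\,6}(\bar d^{\,2}+\log|\mathcal F|)}{\varepsilon}\Big)\ \text{trajectories}\qquad\text{and}\qquad D\,\lceil\log_{10}(1/\delta)\rceil\ \text{cost queries}.$$
*The trajectories have length at most $T+2\kappa$, where $\kappa$ bounds the controllability index. The class $\mathcal F$ is accessed through $O_\star(T)$ least-squares fits. On the same event, all inputs have norm $O_\star(\bar d^{\,3})$.*

The table compares the two guarantees, up to $O_\star$ factors.

| | [M, Theorem 1.1] | Theorem 1.1 |
|---|---|---|
| Trajectories | $T^4\bar d^{16}\log\lvert\mathcal F\rvert/\varepsilon^6$ | $T\bar d^{8}\log\lvert\mathcal F\rvert/\varepsilon$ |
| Cost values read | $T^3\bar d^{16}\log\lvert\mathcal F\rvert/\varepsilon^6$ | $d(d+1)/2$ |
| Noise | Gaussian, nondegenerate | also any subexponential law, in case (I) |
| Decoder | perfect | also approximate, in case (I) |

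The following limits are proved in Appendix A.

**Theorem 1.2 (Lower bounds, informal).** *Consider algorithms that succeed with probability $9/10$, with $T=2$ and $\eta=0$.*

1. *They need $D$ cost queries, however many trajectories they run.*
2. *They need $\Omega(\log|\mathcal F|/\varepsilon)$ observations, even if every cost is revealed.*
3. *If Gaussianity is dropped from case (G), they need $\Omega\big(\log|\mathcal F|/(\varepsilon\log(1/\varepsilon))\big)$ cost queries, however many trajectories they run.*

Thus further cost feedback cannot improve the dependence on $\varepsilon$ and $\log|\mathcal F|$ in Theorem 1.1, apart from logarithms. Outside the two cases, almost as many costs as observations can be required.

### 1.2 Our approach

**Key challenge: biased labels.** As in [M], we begin by predicting random inputs from a later observation. With Gaussian noise, the Bayes predictor is a linear function of the state. With other noise it is generally nonlinear, and more data does not remove the error. The predictor may also be useless on the states that a good policy visits. For discrete noise, these can form a set of Lebesgue measure zero.

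**Our solution: null measurement.** A poorly calibrated balance can weigh accurately if it is used only to detect equality. We use the biased predictor in this way. Given a guess of the current state, we play the inputs that would steer the guess to the origin, add Gaussian dither, and apply the predictor to the resulting observation.

Averaged over the dither, the reading equals the error of the guess, up to a fixed offset and a *relative* error of $1/20$. Adding the reading to the guess therefore gives a label whose bias is a small fraction of the current error. Repeated regression on these labels converges geometrically.

Once the state can be decoded, each cost value is an almost exact linear equation for $Q$. A well-chosen set of $D$ equations determines it.

### 1.3 Technical Preliminaries

The learner knows bounds $\Psi\ge1$, $\gamma\in(0,1)$ and $\kappa\in\mathbb N$. Let $\mathcal C_k=[A^{k-1}B\mid\cdots\mid B]$ and $\mathcal C=\mathcal C_\kappa$.

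**Assumption 2 (Noise).** The vectors $x_0,w_0,w_1,\dots$ are independent and centered, and the $w_t$ are identically distributed. Each of these vectors $X$ satisfies $\mathbb E\exp(\|X\|/(\Psi\sqrt d))\le2$.

**Assumption 3 (System).** We have $\|A^k\|\le\Psi\gamma^k$ for all $k$, and $\sigma_d(\mathcal C)\ge1/\Psi$. Also $\|B\|,\|Q\|,\|R\|\le\Psi$ and $Q,R\succeq I$.

Let $\Sigma_w$ be the noise covariance and $\Sigma_k=\sum_{i<k}A^i\Sigma_w(A^i)^\top$. Let $\mathcal M_\sigma$ be the vertical stack of the matrices
$$\mathcal C_k^\top(\Sigma_k+\sigma^2\mathcal C_k\mathcal C_k^\top)^{-1}A^{k-1},\qquad k=1,\dots,\kappa .$$

**Assumption 4 (Two cases).** One of the following holds, and the learner knows which.

* **(I)** $A$ is invertible and $\|A^{-\kappa}\|\le\Psi$.
* **(G)** $\eta=0$, the vectors $x_0,w_t$ are Gaussian with covariances at most $\Psi I$, $\Sigma_w\succeq I/\Psi$, and $\sigma_d(\mathcal M_0)\ge1/\Psi$.

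The condition on $\mathcal M_0$ is Assumption 9 of [M]. Their growth condition on $\mathcal F$ is not needed.

**Notation.** The symbol $C$ denotes a constant, possibly different at each appearance, bounded by a fixed polynomial in $\Psi,\kappa,(1-\gamma)^{-1}$. The notation $O_\star$ hides such constants and polylogarithmic factors in $T,\bar d,1/\varepsilon,1/\delta$ and $\log|\mathcal F|$.

Norms are Euclidean or operator norms. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, where the expectation is over a fresh trajectory with all learned objects fixed. The projection of $x$ onto the ball of radius $r$ is $[x]_r$.

To *play the block* $a\in\mathbb R^{\kappa d_u}$ from time $t$ means to set $(u_t,\dots,u_{t+\kappa-1})=a$. This gives
$$x_{t+\kappa}=A^\kappa x_t+\mathcal Ca+\xi_t,\qquad \xi_t=\sum_{j<\kappa}A^{\kappa-1-j}w_{t+j}.\tag{1}$$

### 1.4 Related Work

The closest work is [M], whose bound is the best published one we know for this problem. From it we take the three-phase plan, the prediction of inputs from observations, and the training of one decoder per time step; for the last, see also Ross and Bagnell (2010). Our treatment of case (G) reuses the Gaussian regression identities of [M]. There, the better rate comes from two changes. Exploration noise is kept out of the deployed policy, and the excess cost is bounded quadratically in the errors, as in the fully observed analysis of Mania et al. (2019).

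Dean et al. (2019) and Dean and Recht (2020) learn perception maps using state measurements during training. Frandsen and Ge (2020) extract latent states that are linear functions of the observation. Tian et al. (2022, 2026) learn representations of linear observations from the costs on every trajectory. Song et al. (2024) allow Lipschitz latent dynamics, with nonparametric rates, and Amortila et al. (2024) study general latent dynamics. The identifiability theorems of Klindt et al. (2026) and Zhang et al. (2026) for learned world models assume Gaussian latent variables. Kong and Yang (2022) separate reward queries from trajectories in a different model of reinforcement learning.

Several of our tools are classical: null methods of measurement, the smoothing of a nonlinearity by dither (Zames and Shneydor, 1976), and disturbance feedback (see Agarwal et al., 2019). We have not seen the first two used to produce labels for an unknown decoder.

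## 2 An Algorithm for LQR with Few Cost Queries

**Algorithm overview.** Phase I learns a coarse decoder. In case (I), the procedure Decode then turns it into an accurate decoder for any given roll-in policy. Phase II estimates the dynamics and makes the cost queries. Phase III builds the policy forward in time. In case (G), the calls to Decode are replaced by the regressions in Appendices E.2 and F.2.

Each regression or empirical average uses its own batch of $n$ trajectories. Put $L=\lceil\ln(n\bar dT/\delta)\rceil$ and $\Lambda=\bar d^{\,2}+\ln|\mathcal F|$. Define the scales
$$b_0=C_0\sqrt{\bar d}\,L,\qquad \rho=C_0\bar d^{\,2}b_0,\qquad b=C_0\rho,\qquad M=C_0b,\qquad \bar b=Mb_0,$$
and the error levels
$$\alpha=\bar bL^2\sqrt{\Lambda/n},\qquad \Delta=\eta+\alpha,\qquad \tau=\Delta/b_0 .$$
Here $C_0$ is a sufficiently large constant of the same kind as $C$. **The constants $C$ in the proofs do not depend on $C_0$.** We take $n$ large enough that $\alpha\le1$. Then $n\ge C_0$, $\Delta\le2\sqrt d$ and $\tau\le2/C_0$.

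Regression means least squares over a class
$$\mathcal H_r=\{y\mapsto W[f(y)]_r:\ f\in\mathcal F,\ \|W\|\le C\}.$$
Theorems 2.1–2.4 hold together on an event of probability at least $1-\delta$; see Appendix G.

### 2.1 Phase I: Learning a Coarse Decoder

1. Play a block $v\sim\mathcal N(0,M^2I_{\kappa d_u})$ from time $0$, and regress $[v]_{\bar b}$ on $y_\kappa$ over $\mathcal H_{\bar b}$. Let $U$ have $d$ orthonormal columns whose span contains the range of the fitted matrix $W$.
2. Play the block $Uv$ with $v\sim\mathcal N(0,M^2I_d)$, and regress $[v]_{\bar b}$ on $y_\kappa$ over $\mathcal H_{\bar b}$. Call the fit $g$.

For the analysis, put $S=(\mathcal CU)^{-1}$. Define the mean reading at displacement $a\in\mathbb R^d$ by
$$G(a)=\mathbb E\,g(y),\qquad y\sim q\big(\cdot\mid S^{-1}(a+v)+\xi_0\big),\quad v\sim\mathcal N(0,M^2I_d).$$

**Theorem 2.1 (Guarantee for Phase I).** *The matrix $S$ exists, $\|S\|,\|S^{-1}\|\le C$, and*
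$$\|G(a)-G(0)-a\|\le\|a\|/20\qquad\text{whenever }\|a\|\le M .$$

From now on we use coordinates $z_t=Hx_t$, with $H=SA^\kappa$ in case (I) and $H=S$ in case (G). Write
$$A_z=HAH^{-1},\qquad B_z=HB,\qquad Q_z=H^{-\top}QH^{-1},\qquad \Gamma=HS^{-1}.$$
The matrices $H$, $\Gamma$ and their inverses have norm at most $C$. Playing the block $Ua$ from time $t$ adds $\Gamma a$ to $z_{t+\kappa}$.

### 2.2 Decoding by Null Measurement

Assume case (I). The following procedure takes a roll-in policy $\pi$ and a time $t$. It uses an offset $\hat o\in\mathbb R^d$.

> **Decode$(\pi,t)$.** Start with $h=0$, repeat these steps $L$ times, and return $h$.
>
> 1. On each of $n$ trajectories, follow $\pi$ until $y_t$ is observed. Then play the block $U(v-h(y_t))$, with a fresh $v\sim\mathcal N(0,M^2I_d)$.
> 2. Form the label $\ell=h(y_t)+g(y_{t+\kappa})-\hat o$.
> 3. Replace $h$ by the regression of $\ell$ on $y_t$ over $\mathcal H_b$.

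The offset is calibrated once, by a preliminary run at $t=0$. Each round of that run first resets $\hat o$ to the average of $h(y_0)+g(y_\kappa)$ over a separate batch, collected as in step 1. The last value is kept for all later calls.

**Theorem 2.2 (Decoding without costs).** *In case (I), suppose the inputs of $\pi$ have norm at most $2\rho$. Then Decode$(\pi,t)$ returns $h$ with $\|h(y_t)-z_t\|_{L^2}\le C\Delta$ under $\pi$.*

### 2.3 Phase II: System Identification

**Dynamics, in case (I).** Let $v'\in\{\pm1\}^d$ and $v''\in\{\pm1\}^{d_u}$ be independent and uniform, and put $\rho'=\rho/\sqrt{\bar d}$. Roll in with the block $\rho'Uv'$ followed by $u_\kappa=\rho'v''$. Then
$$\mathbb E[z_\kappa v'^\top]=\rho'\Gamma,\qquad \mathbb E[z_{\kappa+1}v'^\top]=\rho'A_z\Gamma,\qquad \mathbb E[z_{\kappa+1}v''^\top]=\rho'B_z.\tag{2}$$
Call Decode at times $\kappa$ and $\kappa+1$. Estimate the three moments from decoded states, and solve (2) for $\hat A,\hat B$.

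**Cost matrix.** Let $\mathcal P=\{e_i\}\cup\{e_i+e_j:i<j\}$, a set of $D$ vectors. The *experiment for $p\in\mathcal P$* plays the block $\rho Up$ from time $0$ and sets $u_\kappa=0$. In case (G), the block also contains a dither $Uv$ with $v\sim\mathcal N(0,I_d)$.

First learn a decoder $h$ for time $\kappa$, with $p$ uniform on $\mathcal P$. Then run each experiment once, query the cost $c_p$ at time $\kappa$, and record $\hat z_p=h(y_\kappa)$. Solve
$$\hat z_p^\top\tilde Q\,\hat z_p=c_p\qquad(p\in\mathcal P)\tag{3}$$
for a symmetric $\tilde Q$, taking $\tilde Q=0$ if the system is singular.

Perform this query step $\lceil\log_{10}(1/\delta)\rceil$ times. Among the resulting estimates, let $\hat Q$ be the center of the smallest ball that contains more than half of them. This is the usual metric median (Hsu and Sabato, 2016).

**Theorem 2.3 (Guarantee for Phase II).** *In both cases, $\|\hat A-A_z\|$, $\|\hat B-B_z\|$ and $\|\hat Q-Q_z\|$ are at most $\tau$.*

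### 2.4 Phase III: Decoding the Disturbances On-Policy

Put $\omega_1=z_1$ and $\omega_t=Hw_{t-1}$ for $t\ge2$. Consider the noiseless problem on the times $s,\dots,T$, with matrices $(\hat A,\hat B,\hat Q,R)$ and starting state $a$. Write its optimal input at time $t$ as $\hat N_{ts}a$. Our policy is
$$u_t=\sum_{s=1}^t\hat N_{ts}\,\hat\omega_s ,\tag{4}$$
where $\hat\omega_s$ estimates $\omega_s$ and has norm at most $b_0$.

In case (I), for $t=1,\dots,T$ in order, let $h_t$ be the output of Decode at time $t$ for the policy built so far. Set
$$\hat\omega_1=[h_1(y_1)]_{b_0},\qquad \hat\omega_t=\big[h_t(y_t)-\hat Ah_{t-1}(y_{t-1})-\hat Bu_{t-1}\big]_{b_0}.\tag{5}$$
Clipping the disturbances keeps the inputs bounded whatever the decoders do.

**Theorem 2.4 (Guarantee for Phase III).** *In both cases, under the final policy, $\|\hat\omega_t-\omega_t\|_{L^2}\le C\Delta$ for all $t\le T$.*

## 3 Extensions

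**Removing the horizon.** Exponential weights can train one decoder for all time steps, at the expense of oracle efficiency.

**Theorem 3.1.** *In case (I), a randomized policy with the cost guarantee of Theorem 1.1 can be learned from the same number of cost queries and $O_\star(\bar d^{\,6}(\bar d^{\,2}+\log|\mathcal F|)/\varepsilon)$ trajectories. This count does not depend on $T$, even logarithmically.*

**Output noise.** Case (I) covers the model $y_t=f_\star^{-1}(x_t)+\epsilon_t$ of [M], with $f_\star$ Lipschitz and $\eta=\operatorname{Lip}(f_\star)\|\epsilon_t\|_{L^2}$. The lower bound of [M] for this model concerns recovering $f_\star$ with vanishing error. It does not prevent control with excess cost $O(\eta^2)$.

## 4 Discussion

For stable systems, cost feedback is needed only to determine the $d(d+1)/2$ entries of $Q$, provided that $A$ is invertible or the assumptions of [M] hold. Three limitations remain.

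* We keep the stability and controllability assumptions of [M], and we assume exact cost values, as they do.
* We have not optimized the powers of $\bar d$, and our training inputs are larger than those of [M] by a polynomial factor in $\bar d$.
* Theorem 1.2 shows that some singular systems are hard. It does not classify them.

## A Lower Bounds

### A.1 Formal Statement

An algorithm *solves* a family if, on every instance, $J_2(\hat\pi)\le J_2^\star+\varepsilon$ with probability at least $9/10$.

**Theorem A.1.** *Each of the following families satisfies Assumptions 1–3 with $\eta=0$ and absolute constants $\Psi,\gamma,\kappa$.*

1. *For every $d$ and $\varepsilon\le(1024D)^{-2}$, there is a family in both cases (I) and (G), with $|\mathcal F|=1$, that cannot be solved with fewer than $D$ cost queries.*
2. *For $m\ge1$ and $\varepsilon\le1/65$, there is a scalar family in both cases, with $|\mathcal F|=2^m$, that cannot be solved from $m/(520\varepsilon)$ observations and all their costs.*
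3. *For $k\ge1$, $m\ge40$ and $\varepsilon=1/(25m)$, there is a family with $d=3$, $d_u=1$ and $|\mathcal F|=m^k$ that cannot be solved with $km/16$ cost queries. It satisfies every requirement of case (G) except Gaussianity.*

### A.2 Proof of Theorem A.1

In all three families $x_0=0$. We draw the instance at random and bound the average probability of success.

**Part 1.** Take $y=x$, $A=I/2$, $B=R=I$ and $w_t\sim\mathcal N(0,I)$. Draw $Q$ uniformly from the unit Frobenius ball of symmetric matrices around $2I$. The optimal input is $u_1=K_Qx_1$, where $K_Q=\frac12((I+Q)^{-1}-I)$. Completing the square gives
$$J_2(\pi)-J_2^\star\ge\mathbb E\|u_1-K_Qx_1\|^2 .$$
If one policy is $\varepsilon$-optimal for both $Q$ and $Q'$, then $\|K_Q-K_{Q'}\|_F\le2\sqrt\varepsilon$. Hence $\|Q-Q'\|_F\le64\sqrt\varepsilon$.

Condition on the noise and the learner's randomness. Each query is then an affine functional of $Q$, determined by the earlier answers. By induction, the posterior after fewer than $D$ queries is uniform on a slice of the ball of positive dimension. The radius $r$ of this slice is at least $1-\|Q-2I\|_F$, so $\mathbb P(r<1/(4D))\le1/4$. A set of diameter $64\sqrt\varepsilon$ has posterior mass at most $64\sqrt\varepsilon/r$. The success probability is therefore at most $1/4+256D\sqrt\varepsilon\le1/2$.

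**Part 2.** This is the standard rare-context construction. Take $A=1/2$, $B=Q=R=1$ and $w_t\sim\mathcal N(0,1)$. The observation is $(j,\theta_jx)$, with a fresh index $j$ at each step. With probability $p=65\varepsilon$ the index is uniform on $\{1,\dots,m\}$, and otherwise it is $0$. We set $\theta_0=1$ and draw the other signs uniformly. The class $\mathcal F$ has one decoder for each sign vector.

The excess cost is at least $\mathbb E(u_1+x_1/4)^2$. Conditionally on $j$, its values for $\theta_j=\pm1$ average at least $1/16$. Say that the policy *guesses* the sign with the smaller value. Each wrong guess costs at least $p/(16m)$.

After $m/(8p)$ observations, at least $m/2$ indices are unseen with probability at least $3/4$. Given the data, their signs are independent and uniform. So with probability at least $3/8$ there are $m/4$ wrong guesses, and the excess cost is at least $p/64>\varepsilon$.

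**Part 3.** Write $x^{(i)}$ for the $i$th coordinate. Take
$$Ax=(x^{(2)},x^{(3)},0),\qquad B=e_3,\qquad R=1,\qquad Q=I+(e_1+e_3)(e_1+e_3)^\top .$$
Fix distinct numbers $a_1,\dots,a_{km}\in[1,2]$. The noise is $w=(3s',\,sa_j,\,3s'+\nu)$. Here $s,s'$ are uniform signs, $j$ is a uniform index, and $\nu\sim\mathcal N(0,1)$, all independent.

*The assumptions.* The matrix $A$ is nilpotent, $\mathcal C_3=I$, and $\Sigma_w\succ0$. The only nonzero off-diagonal entries of $\Sigma_1$ and $\Sigma_2$ are in positions $(1,3)$ and $(3,1)$. So both inverses have a nonzero $(3,1)$ entry. If $\mathcal M_0x=0$, the third block gives $x^{(3)}=0$. The second then gives $x^{(2)}=0$, and the first gives $x^{(1)}=0$. The bounds are uniform, since the only varying parameter is $\mathbb Ea_j^2\in[1,4]$.

*The emissions.* Split the indices into $k$ groups of size $m$. Let $\mathcal J$ contain one uniformly chosen index from each group. Let $\phi$ exchange $a_j$ and $-a_j$ for $j\in\mathcal J$, and fix all other reals. Let $\psi$ exchange $3s'+a_j$ and $3s'-a_j$ for $j\in\mathcal J$ and $s'=\pm1$, and fix all other reals. The observation is
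$$y=\big(\psi(x^{(1)}),\,\phi(x^{(2)}),\,x^{(3)}\big).$$
This map is an involution, so it is its own decoder. The class $\mathcal F$ consists of the $m^k$ such maps.

Under any policy, $x_t^{(3)}$ has no atoms for $t\ge1$. The same then holds for $x_t^{(2)}$ when $t\ge2$, and for $x_t^{(1)}$ when $t\ge3$. Almost surely, the emission therefore changes only $x_1^{(2)}=w_0^{(2)}$ and $x_2^{(1)}=w_0^{(2)}+w_1^{(1)}$. In both places it replaces $w_0^{(2)}$ by $\phi(w_0^{(2)})$, which has the same law.

Hence the observations carry no information about $\mathcal J$. A cost query reveals at most whether $j\in\mathcal J$, where $j$ is the index in $w_0$ on that trajectory. Call such a membership test a *probe*.

*Counting probes.* Completing the square gives
$$J_2(\pi)-J_2^\star\ge\tfrac32\,\mathbb E\big(u_1+x_1^{(2)}/3\big)^2 .$$
As in Part 2, the policy determines a guess $\hat{\mathcal J}$, and its excess cost is at least $|\hat{\mathcal J}\triangle\mathcal J|/(6km)$. Success thus implies $|\hat{\mathcal J}|\le5k/4$ and $|\hat{\mathcal J}\cap\mathcal J|>3k/4$. After the algorithm stops, probe up to $5k/4$ members of $\hat{\mathcal J}$. On success, at most $n'=km/16+5k/4$ probes have found more than $3k/4$ members of $\mathcal J$.

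At most $2n'/m$ groups receive more than $m/2$ probes. Each of the first $m/2$ probes in a group finds a new member with conditional probability at most $2/m$. The expected number found is therefore at most $4n'/m\le3k/8$. By Markov's inequality, success has probability at most $1/2$. ∎

## B Learning Theory Tools

**Tails.** The *size* of a random vector $X$ is the least $a$ with $\mathbb Ee^{\|X\|/a}\le2$. Size is a norm, and a standard Gaussian in $\mathbb R^k$ has size $O(\sqrt k)$.

We say that $X$ *fits in radius $r$* if it is the sum of a vector of norm at most $r/2$ and a vector of size at most $r/(200L)$. In that case $\mathbb P(\|X\|>r)\le2e^{-100L}$ and $\mathbb E\|X\|^4\le r^4$. Cauchy–Schwarz and the nonexpansiveness of projection give, for any $\hat X$,
$$\big\|X\mathbf 1\{\|X\|>r\}\big\|_{L^2}\le\frac rn,\qquad \|[\hat X]_r-X\|_{L^2}\le\|\hat X-X\|_{L^2}+\frac rn .\tag{6}$$

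By stability, if all inputs have norm at most $r$, then $x_t$ is the sum of a vector of norm at most $Cr$ and a vector of size at most $C\sqrt d$. In particular:

* the disturbances $\omega_t$ fit in radius $b_0$;
* the states in Theorem 2.2 fit in radius $b$;
* by Gaussian tails, the states and blocks of Phase I fit in radius $\bar b$.

**Moments.** By Hoeffding's inequality for vectors, an average of $n$ i.i.d. vectors of norm at most $r$ is within $Cr\sqrt{L/n}$ of its mean, except with probability $e^{-10L}$. We apply this to matrices with the Frobenius norm. Cauchy–Schwarz also gives
$$\|\mathbb E[XV^\top]\|\le C\|X\|_{L^2}\qquad\text{if }\mathbb E[VV^\top]\preceq CI.\tag{7}$$

**Least squares.** The next lemma is a version of a standard bound; see Györfi et al. (2002, Chapter 11).

**Lemma B.1.** *Let $\mathcal H=\{W\chi_f:f\in\mathcal F,\ \|W\|\le C\}$, where $W$ has at most $C\bar d^{\,2}$ entries. Suppose the features $\chi_f$ are measurable with respect to a $\sigma$-field $\mathcal G$, and that they and the label $\ell$ have norm at most $Cr$. Let $\hat h$ be the least-squares fit on $n$ i.i.d. samples. Except with probability $e^{-10L}$, every random vector $Z$ satisfies*
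$$\|\hat h-Z\|_{L^2}\le2\inf_{h\in\mathcal H}\|h-Z\|_{L^2}+3\,\|\mathbb E[\ell\mid\mathcal G]-Z\|_{L^2}+Cr\sqrt{\Lambda L/n}.$$

**Proof.** Put $\mu=\mathbb E[\ell\mid\mathcal G]$ and $Y_h=\|h-\ell\|^2-\|\mu-\ell\|^2$. Then
$$|Y_h|\le Cr^2,\qquad \mathbb EY_h=\|h-\mu\|_{L^2}^2,\qquad \mathbb EY_h^2\le Cr^2\,\mathbb EY_h .$$
A $1/n$-net of the matrices $W$ gives a subclass of cardinality at most $e^{C\Lambda L}$. Rounding to the net changes $Y_h$ by at most $Cr^2/n$. By Bernstein's inequality and a union bound, for all $h$ the empirical mean of $Y_h$ is within $\frac12\mathbb EY_h+Cr^2\Lambda L/n$ of $\mathbb EY_h$.

Since $\hat h$ minimizes this empirical mean, $\mathbb EY_{\hat h}\le3\,\mathbb EY_h+Cr^2\Lambda L/n$ for all $h$. Take square roots and apply the triangle inequality twice. ∎

## C Linear Control Theory

**Lemma C.1.** *Suppose the conclusion of Theorem 2.3 holds. Then $\sum_s\|\hat N_{ts}\|\le C$ and $\sum_t\|\hat N_{ts}\|\le C$. Moreover, if each $\hat\omega_t$ is a function of $y_0,\dots,y_t$, then the policy (4) satisfies*
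$$J_T(\hat\pi)-J_T^\star\le C\Big(d\tau^2+\frac1T\sum_{t=1}^T\|\hat\omega_t-\omega_t\|_{L^2}^2\Big).$$

**Proof.** *Decay.* Expanding $(A_z+(\hat A-A_z))^k$ gives
$$\|\hat A^k\|\le C(\gamma+C\tau)^k\le C\big(\tfrac{1+\gamma}2\big)^k .$$
Also $\hat Q\succeq I/C$. Let $V_t$ be the optimal remaining cost along an optimal path $(z_t,u_t)$ of the estimated noiseless problem. Comparison with zero input gives $V_t\le C\|z_t\|^2$. Hence
$$V_{t+1}\le V_t-\|z_t\|^2/C\le(1-1/C)V_t .$$
Since $\|u_t\|^2\le V_t$, we obtain $\|\hat N_{ts}\|\le C(1-1/C)^{t-s}$. This bounds the row and column sums. Therefore the block lower triangular matrix $\hat N$ has norm at most $C$.

*Perturbation.* Stack the times $1,\dots,T$ and write $z=\mathbf O\omega+\mathbf Pu$. With $Z$ the lower shift matrix,
$$\mathbf O=(I-Z\otimes A_z)^{-1},\qquad \mathbf P=\mathbf O(Z\otimes B_z).$$
These matrices and their estimated versions have norm at most $C$. By the resolvent identity, each is within $C\tau$ of its estimate.

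Put $\mathbf Q=I\otimes Q_z$ and $\mathbf R=I\otimes R$, and define $N$ like $\hat N$ from the true system. Restricting all matrices to the times $s,\dots,T$, its block column $s$ is
$$N_{\cdot s}=-(\mathbf R+\mathbf P^\top\mathbf Q\mathbf P)^{-1}\mathbf P^\top\mathbf Q\,\mathbf O_{\cdot s}.$$
The inverted matrix is at least $I$ for both systems. Thus $\|\hat N_{\cdot s}-N_{\cdot s}\|\le C\tau$.

*Excess cost.* Let $u^\star=N\omega$. The gradient in $u$ of $z^\top\mathbf Qz+u^\top\mathbf Ru$ at $u^\star$ is linear in $\omega$. By the optimality of $N_{\cdot s}$, the contribution of $\omega_s$ to block $t$ vanishes for $t\ge s$. So block $t$ is a linear function of $\omega_{t+1},\dots,\omega_T$. It is centered and independent of $u_t-u_t^\star$ for every causal policy $\pi$. The linear term therefore has mean zero, and
$$T\big(J_T(\pi)-J_T(u^\star)\big)=\mathbb E\,(u-u^\star)^\top(\mathbf R+\mathbf P^\top\mathbf Q\mathbf P)(u-u^\star).$$
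In particular, $J_T(u^\star)=J_T^\star$.

For (4), we have $u-u^\star=\hat N(\hat\omega-\omega)+(\hat N-N)\omega$. The $\omega_s$ are independent and centered, so
$$\mathbb E\|(\hat N-N)\omega\|^2=\sum_s\mathbb E\|(\hat N_{\cdot s}-N_{\cdot s})\omega_s\|^2\le CTd\tau^2 .$$
Together with $\|\hat N\|\le C$, this proves the lemma. ∎

## D Proofs for Phase I and Null Measurement

### D.1 Proof of Theorem 2.1

*The subspace.* Let $V$ have $d$ orthonormal columns spanning the row space of $\mathcal C$, so that $VV^\top=\mathcal C^\dagger\mathcal C$. In step 1, $x_\kappa=\mathcal Cv+\zeta$, where $\zeta$ is independent of $v$ and $\|\zeta\|_{L^2}\le C\sqrt d$. The conditional mean of $v$ given $(VV^\top v,\zeta,y_\kappa)$ is $VV^\top v$.

By Assumption 1 and (6), the predictor $\mathcal C^\dagger[f_\star]_{\bar b}$ is within $C\sqrt d$ of $VV^\top v$ in $L^2$. By Lemma B.1 and $\alpha\le1$, so is the fit. The fit takes values in the span of $U$, and therefore
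$$M\|(I-UU^\top)V\|_F\le C\sqrt d .$$
Thus $\|(I-UU^\top)V\|\le1/2$, and $\sigma_d(V^\top U)\ge1/2$. Since $\mathcal CU=(\mathcal CV)(V^\top U)$, we get $\|S\|\le2\Psi$. Also $\|S^{-1}\|\le\|\mathcal C\|\le C$.

*The reading.* In step 2, comparison with $S[f_\star]_{\bar b}$ gives $\|g(y_\kappa)-v\|_{L^2}\le C\sqrt d$ in the same way. Define
$$\varphi(p)=\mathbb E\,g(y)-p,\qquad y\sim q(\cdot\mid S^{-1}p+\xi_0),$$
and put $a_0=SA^\kappa x_0$. By (1),
$$\varphi(a_0+v)=\mathbb E[\,g(y_\kappa)-v-a_0\mid a_0,v\,].$$
Hence $\|\varphi(a_0+v)\|_{L^2}\le C\sqrt d$.

Let $\phi_M$ be the density of $v$. Since $\mathbb Ea_0=0$, Jensen's inequality bounds the density of $a_0+v$ from below:
$$\mathbb E\,\phi_M(p-a_0)\ge\phi_M(p)\exp\Big(-\frac{\mathbb E\|a_0\|^2}{2M^2}\Big)\ge\tfrac12\phi_M(p).$$
It follows that $\|\varphi(v)\|_{L^2}\le C\sqrt d$.

Finally, $G(a)=a+\mathbb E\varphi(a+v)$. For $\|a\|\le M$, Cauchy–Schwarz gives
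$$\|G(a)-G(0)-a\|=\Big\|\mathbb E\Big[\varphi(v)\Big(\frac{\phi_M(v-a)}{\phi_M(v)}-1\Big)\Big]\Big\|\le C\sqrt d\,\sqrt{e^{\|a\|^2/M^2}-1}\le\frac{C\sqrt d}{M}\|a\| .$$
This is at most $\|a\|/20$. ∎

### D.2 Proof of Theorem 2.2

Let $h$ be any function bounded by $Cb$, and write $\operatorname{err}(h)=\|h(y_t)-z_t\|_{L^2}$. Let $\mathcal G$ be the history, including states, up to the observation $y_t$. By (1) and $H=SA^\kappa$, the block played in Decode gives
$$x_{t+\kappa}=S^{-1}(a+v)+\xi_t,\qquad a=z_t-h(y_t).$$
The pair $(v,\xi_t)$ is independent of $\mathcal G$ and has the law used to define $G$. Consequently
$$\mathbb E[\ell\mid\mathcal G]=z_t+\beta+G(0)-\hat o,\qquad \beta=G(a)-G(0)-a.\tag{8}$$

When $\|x_t\|\le b$, we have $\|a\|\le Cb\le M$, so $\|\beta\|\le\|a\|/20$ by Theorem 2.1. In all cases $\|\beta\|\le C\bar b+C\|x_t\|$. Since $x_t$ fits in radius $b$,
$$\|\beta\|_{L^2}\le\operatorname{err}(h)/20+C\alpha.\tag{9}$$

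The predictor $H[f_\star]_b\in\mathcal H_b$ has error at most $C\Delta$, and the labels are bounded by $C\bar b$. By Lemma B.1, the next iterate $h^+$ satisfies
$$\operatorname{err}(h^+)\le\tfrac3{20}\operatorname{err}(h)+3\|\hat o-G(0)\|+C\Delta.\tag{10}$$

In the calibration run, $\mathbb Ez_0=0$. So by (8), the vector $h(y_0)+g(y_\kappa)$ has mean $G(0)+\mathbb E\beta$. Hoeffding's inequality and (9) give
$$\|\hat o-G(0)\|\le\operatorname{err}(h)/20+C\alpha .$$
Then (10) becomes $\operatorname{err}(h^+)\le0.3\operatorname{err}(h)+C\Delta$. Initially $\operatorname{err}(0)\le Cb$, and $0.3^Lb\le b/n\le\alpha$. Hence the last offset satisfies $\|\hat o-G(0)\|\le C\Delta$.

In each later call, (10) reads $\operatorname{err}(h^+)\le\frac3{20}\operatorname{err}(h)+C\Delta$. After $L$ rounds the error is at most $C\Delta$. ∎

## E Proof of Theorem 2.3

### E.1 The Dynamics in Case (I)

The roll-in inputs have norm at most $\rho$, so Theorem 2.2 applies. By (7) and Hoeffding's inequality, each moment in (2) is estimated within $C\Delta$. Thus $\Gamma$, $A_z\Gamma$ and $B_z$ are estimated within $C\Delta/\rho'\le C\tau/C_0$. Since $\|\Gamma^{-1}\|\le C$, the errors of $\hat A$ and $\hat B$ are at most $\tau$.

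The cost experiments have inputs of norm at most $\sqrt2\rho$. So Decode supplies their decoder, with error at most $C\Delta$.

### E.2 The Dynamics in Case (G)

Put $b_1=C_0b_0$ and $\alpha_1=\alpha/\rho=C_0b_1L^2\sqrt{\Lambda/n}$. Let $\Sigma_z=S\Sigma_wS^\top$. With independent standard Gaussians $v,v'\in\mathbb R^d$ and $v''\in\mathbb R^{d_u}$, run three experiments.

1. Play $Uv$ from time $0$, and observe at time $\kappa$.
2. Set $u_0=0$, play $Uv$ from time $1$, and observe at time $\kappa+1$.
3. Repeat experiment 2, adding the block $Uv'$ from time $0$ and adding $v''$ to $u_\kappa$.

In experiment $i$, the state $z$ at the observation time equals $v$ plus an independent centered Gaussian of covariance at most $CI$. Therefore
$$\mathbb E[v\mid z,y]=X_iz,\qquad X_i=\operatorname{Cov}(z)^{-1},\qquad I/C\preceq X_i\preceq I .$$
Regress $[v]_{b_0}$ on $y$ over $\mathcal H_{b_1}$. By Lemma B.1, the fit is within $C\alpha_1$ of $X_iz$.

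The cross moment of $X_iz$ with $v$ is $X_i$. In experiment 3, $z$ contains the terms $A_zv'+B_zv''$, so the cross moments with $v'$ and $v''$ are $X_3A_z$ and $X_3B_z$. Estimate all these moments from the fits, clipping the Gaussians at $b_0$. By (6), (7) and Hoeffding's inequality, the errors are at most
$$C\alpha_1+Cb_1b_0\sqrt{L/n}\le C\alpha_1 .$$
The matrices $X_1^{-1}-I$ and $X_2^{-1}-I$ are the covariances of the uncontrolled state at times $\kappa$ and $\kappa+1$. Hence
$$\Sigma_z=(X_2^{-1}-I)-A_z(X_1^{-1}-I)A_z^\top .$$
Substituting the estimates, and symmetrizing the last one, yields $\hat A,\hat B,\hat\Sigma$ within $C\alpha_1\le\tau$ of $A_z,B_z,\Sigma_z$.

In the cost experiments, $\mathbb E[v\mid p,z_\kappa,y_\kappa]=X_1(z_\kappa-\rho p)$. Regress the label $[\rho p+\hat X_1^{-1}v]_b$ on $y_\kappa$ over $\mathcal H_b$. Its conditional mean is within $C\sqrt d\,\alpha_1+b/n$ of $z_\kappa$ in $L^2$. By Lemma B.1, the resulting decoder has error at most $C\Delta$.

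### E.3 The Cost Matrix

Consider one repetition of the query step. Let $z_p$ be the true state in the experiment for $p$. The decoder has error at most $C\Delta$ for uniform $p$, so
$$\sum_p\mathbb E\|\hat z_p-z_p\|^2\le CD\Delta^2 .$$
Also $z_p-\rho\Gamma p$ fits in radius $b_0$. By Markov's inequality and a union bound, with probability at least $1-1/1600$, every $p$ satisfies
$$\|\hat z_p-z_p\|\le Cd\Delta,\qquad \|\hat z_p-\rho\Gamma p\|\le b_0+Cd\Delta\le\bar d\,b_0.\tag{11}$$

Let $E$ be symmetric. By polarization, the entries of $\Gamma^\top E\Gamma$ are at most $\frac32\max_p|(\Gamma p)^\top E\,\Gamma p|$ in absolute value. With (11), this gives
$$\rho^2\|E\|\le Cd\max_p|(\rho\Gamma p)^\top E(\rho\Gamma p)|\le Cd\max_p|\hat z_p^\top E\hat z_p|+C\bar d^{\,2}b_0\,\rho\|E\| .$$
The last term is at most $\rho^2\|E\|/2$ by the choice of $\rho$. Hence
$$\|E\|\le Cd\rho^{-2}\max_p|\hat z_p^\top E\hat z_p| ,$$
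and in particular (3) is nonsingular. For $E=\tilde Q-Q_z$,
$$|\hat z_p^\top E\hat z_p|=|z_p^\top Q_zz_p-\hat z_p^\top Q_z\hat z_p|\le C\rho d\Delta .$$
Therefore $\|\tilde Q-Q_z\|\le Cd^2\Delta/\rho\le\tau/3$.

With $r=\lceil\log_{10}(1/\delta)\rceil$ repetitions, the probability that at least half fail is at most $2^r1600^{-r/2}=20^{-r}\le\delta/2$. Otherwise the ball selected around $\hat Q$ has radius at most $2\tau/3$ and contains a successful estimate. Thus $\|\hat Q-Q_z\|\le\tau$. ∎

## F Proof of Theorem 2.4

By Lemma C.1, the inputs (4) always have norm at most $Cb_0$. Hence $\|z_t\|_{L^2}\le Cb_0$. The law of the trajectory through $y_t$ depends only on the estimates used at earlier times. A guarantee proved while the policy is being built therefore remains valid for the final policy.

### F.1 Case (I)

Theorem 2.2 gives $\|h_t(y_t)-z_t\|_{L^2}\le C\Delta$ for each $t$, whatever the earlier errors were. For $t\ge2$ we have $\omega_t=z_t-A_zz_{t-1}-B_zu_{t-1}$. So (5), (6) and Theorem 2.3 yield
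$$\|\hat\omega_t-\omega_t\|_{L^2}\le\|h_t(y_t)-z_t\|_{L^2}+C\|h_{t-1}(y_{t-1})-z_{t-1}\|_{L^2}+C\tau b_0+\frac{b_0}n.\tag{12}$$
For $t=1$ only the first and last terms appear. Since $\tau b_0=\Delta$, the right side is at most $C\Delta$.

### F.2 Case (G)

We use the two-stage regression and the initial-state identity of [M, Section 2]. Exploration noise is added only from the time step being learned onward, and a change of measure then removes it.

Work in the coordinates $z$, and put $\sigma^2=1/(C_0\bar d)$. The change of coordinates multiplies $\mathcal M_0$ on the right by $S^{-1}$. Also $\|\mathcal M_\sigma-\mathcal M_0\|\le C\sigma^2$. Hence $\sigma_d(\mathcal M_\sigma)\ge1/C$. The plug-in estimate $\hat{\mathcal M}$ formed from Appendix E.2 is within $C\alpha_1$ of $\mathcal M_\sigma$.

Fix $0\le t<T$. Follow the policy to time $t$, and let $\bar u$ be the input it would play there, with $\bar u=0$ if $t=0$. Play $\bar u+\nu_0,\nu_1,\dots,\nu_{\kappa-1}$, with independent $\nu_j\sim\mathcal N(0,\sigma^2I)$. All states fit in radius $b_1$. Define
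$$\zeta_k=z_{t+k}-A_z^kz_t-A_z^{k-1}B_z\bar u .$$

*First stage.* The pair $(\nu_{0:k-1},\zeta_k)$ is jointly Gaussian and independent of the history through $y_t$. Given that history and $(z_{t+k},y_{t+k})$, the conditional mean of $\nu_{0:k-1}/\sigma^2$ is therefore
$$\mu_k=\mathcal C_k^\top(\Sigma_k+\sigma^2\mathcal C_k\mathcal C_k^\top)^{-1}\zeta_k .$$
This label fits in radius $\sqrt{\bar d}\,b_1$. Clip it at that radius and regress it on the features
$$\chi_f=\big([f(y_t)]_{b_1},\ \bar u,\ [f(y_{t+k})]_{b_1}\big).$$
By Lemma B.1, the fit $\hat\mu_k$ is within $C\sqrt{\bar d}\,\alpha_1$ of $\mu_k$.

*Second stage.* Given the history through $y_{t+1}$, the conditional mean of $\zeta_k$ is $A_z^{k-1}\zeta_1$. So the stack of the $\mu_k$ has conditional mean $\mathcal M_\sigma\zeta_1$. The label $\hat{\mathcal M}^\dagger(\hat\mu_1;\dots;\hat\mu_\kappa)$ thus has conditional mean within $C\sqrt{\bar d}\,\alpha_1$ of $\zeta_1$. Regress it on the features for $k=1$. Lemma B.1 gives a function $\psi_t$ with
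$$\big\|\psi_t(y_t,\bar u,y_{t+1})-(z_{t+1}-A_zz_t-B_z\bar u)\big\|_{L^2}\le C\sqrt{\bar d}\,\alpha_1.\tag{13}$$

*Removing the exploration noise.* Given the history through $y_t$, the state $z_{t+1}$ is Gaussian. Its mean is the same in training and in deployment. Its covariance is $\Sigma_z+\sigma^2B_zB_z^\top$ in training and $\Sigma_z$ in deployment. The ratio of the deployment density to the training density is everywhere at most
$$\det(I+\sigma^2\Sigma_z^{-1}B_zB_z^\top)^{1/2}\le e^{C\sigma^2d}\le2 .$$
So (13) also holds when $u_t=\bar u$, and the quantity being estimated is then $Sw_t$. For $t\ge1$, set $\hat\omega_{t+1}=[\psi_t(y_t,u_t,y_{t+1})]_{b_0}$. Its error is at most $C\Delta$.

*The first state.* With $u_0=0$, we have $z_1=Sw_0+A_zz_0$. Therefore
$$\mathbb E[Sw_0\mid z_1,y_1]=Xz_1,\qquad X=\Sigma_z\operatorname{Cov}(z_1)^{-1},\qquad \|X\|,\|X^{-1}\|\le C .$$
Regress $\hat w=[\psi_0(y_0,0,y_1)]_{b_0}$ on $y_1$ over $\mathcal H_{b_1}$. The fit $\tilde h$ is within $C\sqrt{\bar d}\,\alpha_1$ of $Xz_1$.

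We have $\mathbb E[Xz_1(Sw_0)^\top]=X\Sigma_z$. Let $\hat X$ be the empirical mean of $\tilde h\hat w^\top$, multiplied on the right by $\hat\Sigma^{-1}$. By (7) and Hoeffding's inequality, $\|\hat X-X\|\le C\sqrt{\bar d}\,\alpha_1$. Hence $\hat\omega_1=[\hat X^{-1}\tilde h(y_1)]_{b_0}$ has error at most $C\bar d\alpha_1\le C\Delta$. ∎

## G Main Theorem and Extension

### G.1 Proof of Theorem 1.1

The algorithm performs at most $CTL$ regressions and empirical averages. Given the earlier batches, each fails with probability at most $e^{-10L}$. The total is at most $\delta/4$. The median step fails with probability at most $\delta/2$. At most $CnTL$ Gaussian vectors are drawn, and all have norm at most $\bar b$ except with probability $\delta/4$.

On the remaining event, all inputs have norm at most $C\bar b=O_\star(\bar d^{\,3})$. Theorems 2.3 and 2.4 and Lemma C.1 give
$$J_T(\hat\pi)-J_T^\star\le C(d\tau^2+\Delta^2)\le C\eta^2+C\alpha^2,\qquad \alpha^2=\frac{C_0^{10}\,\bar d^{\,6}L^8\Lambda}{n}.$$
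A batch size $n=O_\star(\bar d^{\,6}\Lambda/\varepsilon)$ makes $\alpha\le1$ and $C\alpha^2\le\varepsilon$. There are at most $CnTL$ trajectories, each of length at most $T+2\kappa$. Costs are read only in (3). ∎

### G.2 Proof of Theorem 3.1

Redefine $L=\lceil\ln(n\bar d/\delta)\rceil$. Run Phase I, the calibration and Phase II, which use at most $CL$ batches. Let $\mathcal H'\subset\mathcal H_b$ be the net from the proof of Lemma B.1. It contains an $h_\star$ whose error is at most $C\Delta$ at every time, under every roll-in allowed in Theorem 2.2.

For $i=1,\dots,n$, do the following.

1. Let $h^i$ be the average of $\mathcal H'$ with weights proportional to $\exp(-\lambda\cdot\text{past square loss})$. Here $\lambda=1/(C\bar b^2)$.
2. Let $\pi^i$ be the policy (4)–(5) that uses $h^i$ at every time.
3. Draw $t$ uniformly from $\{1,\dots,T\}$. Roll in with $\pi^i$ and obtain one label $\ell_i$ as in Decode, using $h^i$.

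The function $a\mapsto e^{-\lambda\|a-\ell\|^2}$ is concave where $\|a-\ell\|^2\le1/(2\lambda)$. Exponential weights then has regret at most $\lambda^{-1}\ln|\mathcal H'|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Writing $Y_i=\|h^i(y_t)-\ell_i\|^2-\|h_\star(y_t)-\ell_i\|^2$, we get
$$\sum_iY_i\le C\bar b^2\Lambda L .$$

Let $\mathbb E_i$ denote expectation given the earlier rounds, and put $\epsilon_i^2=\mathbb E_i\|h^i(y_t)-z_t\|^2$. Let $\mu$ be the conditional mean of $\ell_i$ given $t$ and the history through $y_t$. By (8) and (9), $\|\mu-z_t\|_{L^2}\le\epsilon_i/20+C\Delta$. Therefore
$$\mathbb E_iY_i=\|h^i-\mu\|_{L^2}^2-\|h_\star-\mu\|_{L^2}^2\ge\tfrac12\epsilon_i^2-C\Delta^2,\qquad \mathbb E_iY_i^2\le C\bar b^2(\epsilon_i^2+\Delta^2).$$

Since $|Y_i|\le C\bar b^2$, Freedman's inequality applies. For a sufficiently small $\lambda'=1/(C\bar b^2)$, except with probability $e^{-10L}$,
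$$\sum_i(\mathbb E_iY_i-Y_i)\le\lambda'\sum_i\mathbb E_iY_i^2+\frac{10L}{\lambda'}\le\frac14\sum_i(\epsilon_i^2+\Delta^2)+C\bar b^2L .$$
Combining the last three displays gives $\frac1n\sum_i\epsilon_i^2\le C\Delta^2$.

By (12) and Lemma C.1, $J_T(\pi^i)-J_T^\star\le C(\epsilon_i^2+\Delta^2)$. Return the policy that draws $i$ uniformly at the start of the episode and follows $\pi^i$. Its excess cost is at most $C\Delta^2$. The choice of $n$ and the failure probabilities are as in Appendix G.1, and the number of trajectories is at most $CnL$. ∎
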